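\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\de{{\rm d}}
\def\ve{{\varepsilon}}
\def\I{{\mathcal I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{On the best penalty for minimum distance estimation in dynamical systems with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A dynamical system with small noise has $q$ parameters, of which $s<q$ are nonzero. It is fitted by minimizing a squared $L_2(\mu)$ distance between trajectories plus a penalty. Under regularity conditions we compute the infimum, over all non-random penalties, of the local asymptotic quadratic risk along the true submodel. Standardize the loss by the covariance of the unpenalized estimator, whose risk is then $q$. The oracle estimator, which the adaptive Lasso imitates, has risk $\omega_1+\dots+\omega_s$, where the factors $\omega_i\geq1$ can be arbitrarily large. We prove that the infimum is at most
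$$q-(q-s)(\omega_1\cdots\omega_s)^{-1/(q-s)}\leq\sum_{i=1}^s(1+\log\omega_i).$$
For all possible values of $q$, $s$ and the $\omega_i$, we construct linear systems that approach the first bound even if $\mu$ is optimized too, with the loss held fixed. We also find the exact worst case for a given spectrum, and a piecewise constant system in which the best measure and penalty lose a factor of order $\log q$.
\end{abstract}

\medskip
{\bf Keywords:} small noise, minimum distance estimation, oracle properties, lower bounds, nonconvex penalties, Kantorovich inequality.

\section{Introduction}

When a differential equation is perturbed by a small noise, the observed path stays near the deterministic solution. The parameters can therefore be estimated by matching the two curves in $L_2(\mu)$, where $\mu$ is a measure on the time interval. The theory of this minimum distance method is presented in \citet{Kuto94}. If some terms of the equation may be absent, it is natural to add a penalty to the distance.

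In linear regression with independent errors of equal variance, the goal of a penalty is to imitate the oracle, that is, least squares on the true submodel. The adaptive Lasso does so \citep{Zou06}. \citet{DGI09} carried this theory, together with that of \citet{Knight00}, over to minimum distance estimation. In particular they obtained the oracle properties for an adaptive Lasso.

The error of a trajectory is, however, strongly correlated in time, and the $L_2(\mu)$ distance ignores this. With such a criterion, imposing a true restriction can increase the variance; see \citet{Arellano89} for an instance in econometrics. The oracle is then no longer an evident goal. We ask how far one can improve on it with another penalty, and how much more is gained with another measure $\mu$.

Let $s$ of the $q$ parameters be nonzero, and standardize the loss by the covariance of the unpenalized estimator. The oracle has risk $\sum_{i\leq s}\omega_i$, with inefficiency factors $\omega_i\geq1$. Under Assumptions \ref{a1}--\ref{a3} below, we identify the infimum $R$ of the local risk over all non-random penalties added to the squared distance (Theorem \ref{th1}). For $1\leq s<q$ we prove (Theorem \ref{th2}) that
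\begin{equation}\label{main}
s\leq R\leq q-(q-s)\Omega^{-1/(q-s)}\leq s+\log\Omega,\qquad \Omega=\omega_1\cdots\omega_s.
\end{equation}
For example, if $s=1$ and the oracle has risk $100$, some penalty has risk below $5.61$, whatever $q$ is.

Our main result, Theorem \ref{th4}, says that nothing better than the middle inequality in \eqref{main} is true, for any $q$, $s$ and $\omega_i$. This remains so if $\mu$ and the penalty are chosen jointly, with knowledge of the true support. In particular there are systems with a single nonzero parameter in which every admissible measure and every penalty give risk at least $q-\delta$, for a prescribed $\delta>0$. In the same systems, thresholded maximum likelihood has risk $1$. These examples have widely separated time scales. For drifts that are constant on $q$ equal intervals and span all such functions, the worst loss with one nonzero parameter has exact order $\log q$ (Theorem \ref{th5}).

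The worst inefficiency of unpenalized least squares is described by the Kantorovich inequality and its extensions \citep{BW75,Knott75}. It grows linearly in a condition number. Theorem \ref{th3} is the exact counterpart for the best penalty, and the growth is at most logarithmic. The choice of $\mu$ for unpenalized least squares is studied by \citet{DPZ13}, and \citet{DPZ16} recover efficiency with signed or matrix weights. The closest work on the choice of the penalty is \citet{Banert25}. They characterize the best quadratic regularizer for a wrongly weighted criterion by a Lyapunov equation, and show that it can be worse than the best affine estimator. Lower bounds under white noise are known for the Lasso \citep{PM24}, for separable penalties \citep{ZWJ17} and for convex penalties \citep{CM22}. We know of no earlier result that gives the sharp size of the gap, or a lower bound for all penalties and all measures together.

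Section \ref{sec2} contains the model and the definition of the risk. In Section \ref{sec3} the measure is fixed and the penalty is optimized. Section \ref{sec4} gives the lower bounds that hold for every measure.

\section{The penalized problem for dynamical systems with small noise}\label{sec2}

We observe a real process
$$\de X_t=S_t(\theta,X)\de t+\ve\,\de W_t,\qquad X_0=x_0,\quad 0\leq t\leq T,$$
where $W$ is a Wiener process and $\theta$ lies in a bounded, open, convex set $\Theta\subset\mathbb R^q$. Its law is $P^{(\ve)}_\theta$, and $x(\theta)$ is the solution for $\ve=0$. We fix a finite positive measure $\mu$ on $[0,T]$ and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L_2(\mu)$. A dot denotes the gradient in $\theta$. The notation $H\succeq0$ means that $H$ is symmetric and positive semidefinite, and $\|\cdot\|_F$ is the Frobenius norm.

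We use locally uniform versions of the usual regularity conditions.

\begin{assumption}\label{a1}
The map $\theta\mapsto x(\theta)\in L_2(\mu)$ is one-to-one on $\bar\Theta$ and continuously differentiable on a neighbourhood of $\bar\Theta$.
\end{assumption}

\begin{assumption}\label{a2}
For each $\theta\in\bar\Theta$ there is a centered Gaussian element $x^{(1)}(\theta)$ of $L_2(\mu)$ with the following property. If $\theta_\ve\in\Theta$ and $\theta_\ve\to\theta$, then $\ve^{-1}(X-x(\theta_\ve))\to_d x^{(1)}(\theta)$ under $P^{(\ve)}_{\theta_\ve}$.
\end{assumption}

\begin{assumption}\label{a3}
Let $\zeta(\theta)=\langle x^{(1)}(\theta),\dot x(\theta)\rangle\in\mathbb R^q$. The matrices
$$\I(\theta)=\int_0^T\dot x_t(\theta)\dot x_t(\theta)^T\mu(\de t),\qquad\sigma^2(\theta)=E[\zeta(\theta)\zeta(\theta)^T]$$
are positive definite and continuous on $\bar\Theta$.
\end{assumption}

We omit the argument when it is the true value $\theta^*\in\Theta$. The nonzero coordinates of $\theta^*$ are numbered $1,\dots,s$. We put $d=q-s$ and $V=\mathbb R^s\times\{0\}$, and partition matrices accordingly.

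\subsection{Penalized estimators and their risk}

A \emph{penalty} is a family of non-random functions $\rho_\ve:\bar\Theta\to\mathbb R\cup\{+\infty\}$, none of which is identically $+\infty$. A \emph{penalized estimator} is a family of statistics such that, almost surely for all small $\ve$,
\begin{equation}\label{est}
\hat\theta^\ve\in\arg\min_{u\in\bar\Theta}\left\{\|X-x(u)\|^2+\rho_\ve(u)\right\}.
\end{equation}
The penalty need not be convex, continuous or separable. In the lower bounds it may even depend on $\theta^*$. Unrestricted dependence on the data has to be excluded, since such a penalty could cancel the distance. The contrast displayed in \citet{DGI09} contains the unsquared norm, but their limit laws are derived from the squared one. We treat only the latter.

Let $J(\theta)$ be a continuous positive definite matrix on $\bar\Theta$, and let $|u|_J^2=u^TJu$. The risk at $\theta^*$ is
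$$
\mathcal R(\hat\theta)=\lim_{b\to\infty}\limsup_{\ve\to0}\sup_{h\in V,\,|h|\leq b}
E^{(\ve)}_{\theta^*+\ve h}\left[\left|\ve^{-1}(\hat\theta^\ve-\theta^*)-h\right|_J^2\wedge b\right].
$$
Only the nonzero coordinates are perturbed. Our lower bounds therefore do not come from the effect of small coefficients studied by \citet{LP08}.

We call $\hat\theta$ \emph{sparse} if $P^{(\ve)}_{\theta^*+\ve h}(\hat\theta^\ve\in V)\to1$ for every $h\in V$. The oracle limit law, which \citet{DGI09} obtain for the adaptive Lasso, is the law of $H_0\zeta$, where $H_0=\diag(\I_{11}^{-1},0)$. Its risk is
$$R^{\rm or}=\tr(JH_0\sigma^2H_0).$$

\section{Asymptotic properties of the best penalty}\label{sec3}

\subsection{The smallest risk}

Define
\begin{equation}\label{R}
R=\min\left\{\tr(JH\sigma^2H):\ H\succeq0,\ H\I v=v\ \text{for all }v\in V\right\}.
\end{equation}
The feasible matrices are exactly
\begin{equation}\label{param}
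H=H_0+LGL^T,\qquad L=\begin{pmatrix}-\I_{11}^{-1}\I_{12}\\ I_d\end{pmatrix},\qquad G\succeq0.
\end{equation}
Indeed, the symmetric matrix $H-H_0$ must vanish on $\I V$, whose orthogonal complement is the range of $L$, and $G$ is the lower right block of $H$. The objective is a strictly convex quadratic function of $G$. Hence the minimizer exists, is unique, and depends continuously on $(\I,\sigma^2,J)$.

\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a3} hold.

(i) Every penalized estimator satisfies $\mathcal R(\hat\theta)\geq R$.

(ii) Every sparse penalized estimator satisfies $\mathcal R(\hat\theta)\geq R^{\rm or}$.

(iii) For each $\delta>0$ there is one penalized estimator such that $\mathcal R(\hat\theta)\leq R+\delta$ at every $\theta^*\in\Theta$. For this estimator, $\{j:|\hat\theta_j^\ve|>\sqrt\ve\}$ is the support of $\theta^*$ with probability tending to one.
\end{theorem}

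The link between arbitrary penalties and gradients of convex functions is known \citep{GN20}. We combine it with the weak limit argument of \citet{McCann95} and with Stein's identity. Recall that a set of pairs $(z,u)$ is cyclically monotone if $\sum_{i=1}^kz_i^T(u_i-u_{i+1})\geq0$ for any $k$ of its points, with $u_{k+1}=u_1$. Such a set lies in the graph of the subdifferential of a proper convex function \citep[Theorem 24.8]{Rock70}.

\begin{proof}
(i) Assume that $\mathcal R=\mathcal R(\hat\theta)<\infty$. Let $\Pi$ be the orthogonal projection on $V$. Draw $h\sim N(0,\tau^2\Pi)$, and then draw $X$ from $P^{(\ve)}_{\theta^*+\ve h}$. On the event $\theta^*+\ve h\notin\Theta$, whose probability tends to zero, use $\theta^*$ instead. Put
$$U_\ve=\ve^{-1}(\hat\theta^\ve-\theta^*),\qquad \Xi_\ve=\ve^{-1}(X-x(\theta^*)).$$
By the reverse Fatou lemma, $\limsup_\ve E[|U_\ve-h|_J^2\wedge b]\leq\mathcal R$ for every $b$. So $U_\ve$ is asymptotically tight, and along a subsequence $(h,\Xi_\ve,U_\ve)\to_d(h,\Xi,U)$. Here $E|U-h|_J^2\leq\mathcal R$ and $\Xi=h^T\dot x+x^{(1)}$, with $x^{(1)}$ independent of $h$. Let $Z=\langle\Xi,\dot x\rangle=\I h+\zeta$, and let $\Sigma$ be its covariance matrix, which is nonsingular.

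Take $k$ independent copies $(X^i,\hat\theta^i)$. Compare the $i$-th contrast at $\hat\theta^i$ and at $\hat\theta^{i+1}$, and sum over the cycle. The penalties and the terms $\|x(\hat\theta^i)\|^2$ cancel, and we obtain
$$\sum_{i=1}^k\left\langle\Xi_\ve^i,\ve^{-1}\big(x(\hat\theta^i)-x(\hat\theta^{i+1})\big)\right\rangle\geq0.$$
In the limit, $\sum_iZ_i^T(U_i-U_{i+1})\geq0$ almost surely for independent copies of $(Z,U)$. The support of $(Z,U)$ is thus cyclically monotone, and $U\in\partial\varphi(Z)$ for some convex $\varphi$. Since $Z$ has a positive density, $\varphi$ is finite everywhere. It is therefore differentiable almost everywhere, and $U=\nabla\varphi(Z)$ almost surely.

Consider the map
$$a\mapsto E\nabla\varphi(Z+a)=E\left[U\exp\left(a^T\Sigma^{-1}Z-\tfrac12a^T\Sigma^{-1}a\right)\right].$$
It is smooth because $E|U|^2<\infty$. It is also cyclically monotone, so it is the gradient of a convex function. Its Jacobian at zero, $H_\tau=E[UZ^T]\Sigma^{-1}$, therefore satisfies $H_\tau\succeq0$.

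The vector $U-H_\tau Z$ is a function of $Z$ and is orthogonal to all linear functions of $Z$. Since $E[h|Z]$ is linear, it follows that
$$\mathcal R\geq E|H_\tau Z-h|_J^2=\tr(JH_\tau\sigma^2H_\tau)+\tau^2\|J^{1/2}(H_\tau\I-I)\Pi\|_F^2.$$
As $\tau\to\infty$ the matrices $H_\tau$ stay bounded. Every limit point is feasible in \eqref{R} and has objective value at most $\mathcal R$.

(ii) If $\hat\theta$ is sparse, then $U\in V$ almost surely, so the range of $H_\tau$ lies in $V$. The limit point then has $G=0$ in \eqref{param}.

(iii) For each $S\subset\{1,\dots,q\}$ and $u\in\bar\Theta$, solve \eqref{R} at the point $u$, with $V$ the coordinate subspace of $S$. Add $\eta I$ to the optimal $G$, and call the resulting matrix in \eqref{param} $H_S(u)$. By compactness we can choose $\eta>0$ so that the objective increases by at most $\delta$, for all $S$ and $u$.

By block inversion, $H_S(u)$ is positive definite and $B_S(u)=H_S(u)^{-1}-\I(u)$ vanishes outside the block $S^c\times S^c$. The matrix $B_S(u)$ is continuous in $u$. Let $S_\ve(u)=\{j:|u_j|>\sqrt\ve\}$, and take
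\begin{equation}\label{pen}
\rho_\ve(u)=\sqrt\ve\,\#S_\ve(u)+u^TB_{S_\ve(u)}(u)\,u.
\end{equation}
The second term is $O(\ve)$ uniformly in $u$. Also $S_\ve(u')\supset S_\ve(u)$ for $u'$ near $u$. Hence $\rho_\ve$ is lower semicontinuous for small $\ve$, and a measurable minimizer exists.

Let $S$ be the support of $\theta^*$. Suppose that the parameter is $\theta_\ve=\theta^*+\ve h_\ve$, with $h_\ve\in V$ bounded. The contrast at $\theta_\ve$ equals $s\sqrt\ve+O_P(\ve^2)$. Hence $\|X-x(\hat\theta^\ve)\|\to0$, and $\hat\theta^\ve\to\theta^*$ in probability by Assumption \ref{a1}. So $S_\ve(\hat\theta^\ve)\supset S$ with probability tending to one. A strict inclusion would make the contrast at least $(s+1)\sqrt\ve-O(\ve)$. Thus $S_\ve(\hat\theta^\ve)=S$ with probability tending to one.

Put $H=H_S(\theta^*)$, $\xi_\ve=\ve^{-1}(X-x(\theta_\ve))$ and $\zeta_\ve=\langle\xi_\ve,\dot x\rangle$. If $S_\ve(\theta_\ve+w)=S$ and $(w,\ve)\to0$, the contrast at $\theta_\ve+w$ minus the contrast at $\theta_\ve$ is
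$$w^TH^{-1}w-2\ve w^T\zeta_\ve+o\big(|w|^2+\ve|w|\,\|\xi_\ve\|\big).$$
Comparing $\hat w=\hat\theta^\ve-\theta_\ve$ with $w=0$ gives $\hat w=O_P(\ve)$. Comparing it with $w=\ve H\zeta_\ve$ then gives $\ve^{-1}\hat w=H\zeta_\ve+o_P(1)\to_dH\zeta$. Therefore $\mathcal R(\hat\theta)=\tr(JH\sigma^2H)\leq R+\delta$.
\end{proof}

\begin{remark}
By (ii), a penalty can beat the oracle only by giving up exact zeros. The penalty \eqref{pen} leaves the inactive coordinates free on the scale $\ve$, where they absorb part of the correlated noise. The support is still identified by a threshold.
\end{remark}

\subsection{Comparison with the oracle}

The unpenalized estimator has limit law $\I^{-1}\zeta$. In this subsection the loss matrix is the inverse of its covariance,
$$J=J_\mu:=\I(\sigma^2)^{-1}\I.$$
The \emph{inefficiency factors} $\omega_1,\dots,\omega_s$ are the nonzero eigenvalues of $JH_0\sigma^2H_0$. Thus $R^{\rm or}=\sum_i\omega_i$. Let $m_1,\dots,m_q$ be the eigenvalues of $\I^{-1}\sigma^2$, and let $\kappa=\max_im_i/\min_im_i$.

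These quantities and $R$ are invariant under linear changes of the parameter, if $V$ is transformed too. After the change $\theta\mapsto J^{1/2}\theta$ we have
\begin{equation}\label{std}
J=I,\qquad\I=M,\qquad\sigma^2=M^2,
\end{equation}
where $M$ has eigenvalues $m_i$. The objective in \eqref{R} becomes $\|HM\|_F^2$. Rotations preserve the form \eqref{std}.

\begin{theorem}\label{th2}
Let Assumptions \ref{a1}--\ref{a3} hold, $J=J_\mu$ and $1\leq s<q$. Then all $\omega_i\geq1$, at most $d$ of them exceed $1$, and, with $\Omega=\prod_i\omega_i$,
$$s\leq R\leq q-d\,\Omega^{-1/d}\leq s+\log\Omega.$$
\end{theorem}

\begin{proof}
Use \eqref{std}. Rotate so that $V=\mathbb R^s\times\{0\}$ and
$$N:=M_{22}-M_{21}M_{11}^{-1}M_{12}=\diag(n_1,\dots,n_d),\qquad 0<n_1\leq\dots\leq n_d.$$
With $K=M_{11}^{-1}M_{12}$, formula \eqref{param} gives
$$HM=\begin{pmatrix}I_s&K(I_d-GN)\\0&GN\end{pmatrix}.$$
Taking $G=0$ shows that the $\omega_i$ are the eigenvalues of $I_s+KK^T$. This proves the claims about them. For general $G$,
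$$\|HM\|_F^2=s+\sum_{j=1}^d r_j(GNe_j),\qquad r_j(y)=|y|^2+|K(e_j-y)|^2,$$
so $R\geq s$.

Let $K_k$ consist of the first $k$ columns of $K$. Put $D_k=\det(I_k+K_k^TK_k)$, so that $D_0=1$ and $D_d=\Omega$. Let $F_k\succeq0$ be the matrix $I_k-(I_k+K_k^TK_k)^{-1}$, completed with zeros to size $d\times d$. For $k\geq j$, the vector $F_ke_j$ minimizes $r_j$ on the span of $e_1,\dots,e_k$. Therefore
$$r_j(F_ke_j)\leq r_j(F_je_j)=(F_j)_{jj}=1-D_{j-1}/D_j,\qquad k\geq j.$$
Now choose
$$G=\sum_{k=1}^d\left(\frac1{n_k}-\frac1{n_{k+1}}\right)F_k\succeq0,\qquad\frac1{n_{d+1}}:=0.$$
Since $F_ke_j=0$ for $k<j$, the vector $GNe_j=n_jGe_j$ is a convex combination of the $F_ke_j$ with $k\geq j$. Convexity of $r_j$ and the inequality of arithmetic and geometric means give
$$R\leq s+\sum_{j=1}^d\left(1-\frac{D_{j-1}}{D_j}\right)\leq s+d\left(1-\Omega^{-1/d}\right)\leq s+\log\Omega.\qedhere$$
\end{proof}

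The telescoping of determinants is a discrete form of the relation between filtering error and information in \citet{Duncan70}.

We next fix $\I$ and $\sigma^2$ and let $V$ in \eqref{R} be any subspace of dimension $s$. This amounts to a linear reparametrization of the system. For $s=1$, the Kantorovich inequality says that $\max_VR^{\rm or}=(1+\kappa)^2/(4\kappa)$.

\begin{theorem}\label{th3}
Let Assumptions \ref{a1}--\ref{a3} hold, $J=J_\mu$, $s\geq1$ and $k_{ij}=2m_im_j/(m_i^2+m_j^2)$. Then
\begin{equation}\label{cap}
\max_{\dim V=s}R=\max_{\substack{\Lambda\succeq0\\1\leq{\rm rank}\,\Lambda\leq s}}\frac{(\tr\Lambda)^2}{\sum_{i,j}k_{ij}\Lambda_{ij}^2}\leq s\left(2+\frac{\log\kappa}\pi\right).
\end{equation}
\end{theorem}

\begin{proof}
Use \eqref{std} with $M$ diagonal, and put $Q=M^{1/2}HM^{1/2}$. Then $H$ is feasible if and only if $Q\succeq0$ and $Q$ is the identity on $V'=M^{1/2}V$. The objective is
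$$\Phi(Q)=\sum_{i,j}Q_{ij}^2\,m_j/m_i=\sum_{i,j}Q_{ij}^2/k_{ij}.$$
Given $\Lambda$, choose $V'$ containing its range. For every feasible $Q$, the Cauchy--Schwarz inequality gives
$$(\tr\Lambda)^2=(\tr Q\Lambda)^2\leq\Phi(Q)\sum_{i,j} k_{ij}\Lambda_{ij}^2.$$
So the left side of \eqref{cap} is at least the middle term.

For the converse we use a device familiar from the Kalman--Yakubovich--Popov lemma. If the eigenvalues of $A$ have negative real parts and $B,C\succeq0$, then the Riccati equation $A^TY+YA-YBY+C=0$ has a solution $Y\succeq0$ \citep{LR95}. Fix $V$ and let $\Pi'$ be the orthogonal projection on $V'$. For each $r>0$ we obtain $Y_r\succeq0$ with
$$M^2Y_r+Y_rM^2+rY_r\Pi'Y_r=2M^2.$$
The matrix $Q_r=I-Y_r$ solves $M^2Q_r+Q_rM^2=rY_r\Pi'Y_r$. Hence
$$Q_r=r\int_0^\infty e^{-tM^2}Y_r\Pi'Y_re^{-tM^2}\de t\succeq0.$$
Thus $0\preceq Q_r\preceq I$. It follows that $rY_r\Pi'Y_r$ is bounded, so $Y_r\Pi'\to0$ as $r\to\infty$. Any limit point $Q$ of $Q_r$ is therefore feasible and satisfies $Q\preceq I$.

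The matrix $\Lambda=\frac12M^{-1}(M^2Q+QM^2)M^{-1}$ is nonzero, positive semidefinite and of rank at most $s$. Its entries are $Q_{ij}/k_{ij}$. Consequently
$$\Phi(Q)=\sum_{i,j} k_{ij}\Lambda_{ij}^2=\tr(Q\Lambda)\leq\tr\Lambda.$$
So $R\leq\Phi(Q)\leq(\tr\Lambda)^2/\sum k_{ij}\Lambda_{ij}^2$, which proves the equality in \eqref{cap}.

For the inequality, put $\ell=\log\kappa$ and rescale so that $t_i=\log m_i\in[0,\ell]$. Then $k_{ij}=\sech(t_i-t_j)$, and $\sech$ is a positive definite function. Let $\nu$ be the measure $\pi^{-1}\de t+\frac12(\delta_0+\delta_\ell)$ on $[0,\ell]$. For $t\in[0,\ell]$,
$$\int\sech(t-t')\,\nu(\de t')=1+\beta(t)+\beta(\ell-t),\qquad\beta(t)=\frac{\sech t}2-\frac{\arcsin(\sech t)}\pi.$$
We have $0\leq\beta\leq\frac12\sech$ and $\beta(0)=0$. So this potential is at least $1$, and its integral with respect to $\nu$ is at most $2+\ell/\pi$. Apply the Cauchy--Schwarz inequality for the kernel $\sech$ to $\nu$ and $\sum_iz_i^2\delta_{t_i}$. This gives
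$$|z|^4\leq(2+\ell/\pi)\sum_{i,j} k_{ij}z_i^2z_j^2,\qquad z\in\mathbb R^q.$$
Finally, write $\Lambda=\sum_{a=1}^sz_az_a^T$. Since $(k_{ij})\succeq0$, the terms with $a\neq b$ can be dropped in
$$\sum_{i,j} k_{ij}\Lambda_{ij}^2=\sum_{a,b}\sum_{i,j}k_{ij}(z_{ai}z_{bi})(z_{aj}z_{bj})\geq\frac{\sum_a|z_a|^4}{2+\ell/\pi}\geq\frac{(\tr\Lambda)^2}{s(2+\ell/\pi)}.\qedhere$$
\end{proof}

\begin{remark}
The constant $1/\pi$ is optimal. Let the drift range over the span of $\cos(\pi a_jt)$, where $a_j=j-\frac12$ and $j\leq q$, and let $\mu$ be Lebesgue measure on $[0,1]$. Then $m_j=(\pi a_j)^{-2}$ and $\kappa=(2q-1)^2$. Take $\Lambda_{ij}=(a_ia_j)^{-1/2}$ if $i\equiv j\pmod s$, and $\Lambda_{ij}=0$ otherwise. Then $\tr\Lambda\sim\log q$, and as $i\to\infty$,
$$\sum_{j\geq1,\ j\equiv i}\frac{k_{ij}}{a_j}\to\frac1s\int_0^\infty\frac{2x}{1+x^4}\de x=\frac\pi{2s}.$$
Hence $\max_VR\sim(2s/\pi)\log q$ for fixed $s$. For $s=1$ the oracle has $\max_VR^{\rm or}\sim q^2$.
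\end{remark}

\section{Lower bounds for all measures and all penalties}\label{sec4}

We now consider the linear systems
\begin{equation}\label{lin}
\de X_t=\sum_{j=1}^q\theta_jA_j(t)\de t+\ve\,\de W_t,\qquad X_0=0,\quad0\leq t\leq1,
\end{equation}
with $A_1,\dots,A_q$ orthonormal in $L_2(\de t)$. To compare different measures we fix the loss $J=I$, which is the Fisher information up to the factor $\ve^{-2}$. The maximum likelihood estimator has risk $q$. After hard thresholding at $\sqrt\ve$ it has risk $s$.

Let $\mathbb H$ be the space of absolutely continuous functions $\psi$ with $\psi(0)=0$ and $\psi'\in L_2(\de t)$. Its scalar product is $(\psi,g)_{\mathbb H}=\int_0^1\psi'g'\de t$. For $y\in\mathbb R^q$ put $g_y(t)=\sum_jy_j\int_0^tA_j$ and $\sigma(y)=(y^T\sigma^2y)^{1/2}$. Then
$$\sigma(y)^2={\rm Var}\int Wg_y\,\de\mu=\int_0^1\Big(\int_{[t,1]}g_y\,\de\mu\Big)^2\de t.$$
By Fubini's theorem and the Cauchy--Schwarz inequality,
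\begin{equation}\label{energy}
\Big|\int\psi g_y\,\de\mu\Big|\leq\|\psi\|_{\mathbb H}\,\sigma(y),\qquad\psi\in\mathbb H.
\end{equation}
In particular $|\I y|\leq\sigma(y)$.

We call $\mu$ \emph{admissible} if $\I$ is nonsingular, that is, if the distance identifies the parameter. Assumptions \ref{a1}--\ref{a3} then hold. We write $R_\mu$ and $R_\mu^{\rm or}$ to show the dependence on the measure. Infima over $\mu$ are taken over all admissible measures. By Theorem \ref{th1}, $\inf_\mu R_\mu$ is the infimum of the risk over all estimators \eqref{est} based on such measures.

\subsection{Systems with separated time scales}

\begin{theorem}\label{th4}
Let $1\leq s<q$. Let $\omega_1,\dots,\omega_s\geq1$ be numbers of which at most $d$ exceed $1$, and let $\Omega$ be their product. There is a sequence of systems \eqref{lin}, with true support $\{1,\dots,s\}$, such that:

(i) for Lebesgue measure, $J_\mu=I$ and the inefficiency factors converge to $\omega_1,\dots,\omega_s$;

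(ii) $\inf_\mu R_\mu\to q-d\,\Omega^{-1/d}$;

(iii) $\inf_\mu R_\mu^{\rm or}\to\omega_1+\dots+\omega_s$.
\end{theorem}

For $n\geq2$ and $1\leq j\leq q$ put
$$\nu_j=\pi\left(n^j+\tfrac12\right),\qquad\phi_j(t)=\sqrt2\,\nu_j^{-1}\sin(\nu_jt).$$
The $\phi_j'$ are orthonormal, and $\int_0^1(t\wedge t')\phi_j(t')\de t'=\nu_j^{-2}\phi_j(t)$. The regressors $A_j$ will be a fixed rotation of the $\phi_j'$. We calculate in the basis $(\phi_j')$. In these coordinates $g_y=\sum_jy_j\phi_j$, and $V$ can be any subspace of dimension $s$.

For Lebesgue measure the coordinates receive very unequal weights. Monotone maps are known to become triangular in such a limit \citep{CGS10}. The next lemma shows that no other measure can change the order of the coordinates without making the variance diverge. Let $j(y)$ be the index of the first nonzero coordinate of $y$.

\begin{lemma}\label{lem}
Let $y_n\to y$ be unit vectors, as $n\to\infty$ along some sequence, and let $k>j(y)$. Then $\sup_\mu|(\I y_n)_k|/\sigma(y_n)\to0$.
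\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Put $g=g_{y_n}$ and
$$\psi=\max\{-\eta|g|,\min\{\phi_k,\eta|g|\}\},\qquad\mathcal B_n=\{t:\eta|g(t)|<|\phi_k(t)|\}.$$
Since $\mu$ is positive, \eqref{energy} gives $|\int\psi g\,\de\mu|\leq\eta\int g^2\de\mu\leq\eta\,\sigma(y_n)$. The function $\phi_k-\psi$ has Lipschitz constant at most $2\sqrt{2q}$. It vanishes outside $\mathcal B_n$, and so does its derivative almost everywhere. A second use of \eqref{energy} yields
$$|(\I y_n)_k|=\Big|\int\phi_kg\,\de\mu\Big|\leq\left(\eta+2\sqrt{2q}\,|\mathcal B_n|^{1/2}\right)\sigma(y_n),$$
where $|\mathcal B_n|$ is the Lebesgue measure of $\mathcal B_n$. This set does not depend on $\mu$, so it is enough to prove that $|\mathcal B_n|\to0$.

Let $b_n=(y_{nj}/\nu_j)_{j\leq q}$. Since $k>j(y)$, we have $\nu_k|b_n|\to\infty$. On $\mathcal B_n$,
$$\Big|\sum_j\frac{b_{nj}}{|b_n|}\sin(\nu_jt)\Big|\leq\frac1{\eta\nu_k|b_n|}\to0.$$
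For every nonzero integer vector $a$, $|\sum_ja_j\nu_j|\to\infty$. By Weyl's criterion, if $t$ is uniform on $[0,1]$, the angles $\nu_jt$ converge in law modulo $2\pi$ to independent uniform angles $\vartheta_j$. Along any subsequence on which $b_n/|b_n|\to b$, the sum above thus converges in law to $\sum_jb_j\sin\vartheta_j$. This variable has no atoms, because $|b|=1$. Hence $|\mathcal B_n|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Choose an $s\times d$ matrix $K$ such that $I_s+KK^T$ has eigenvalues $\omega_i$. Let $K_j$ consist of its first $j$ columns. After multiplying $K$ on the right by an orthogonal matrix, we may assume that
\begin{equation}\label{gmd}
\det(I_j+K_j^TK_j)=\Omega^{j/d},\qquad j=1,\dots,d.
\end{equation}
This is the geometric mean decomposition \citep{JHL05}. To obtain it, take as first basis vector a unit vector at which the quadratic form $I_d+K^TK$ equals $\Omega^{1/d}$. Then pass to the Schur complement, whose determinant is $\Omega^{(d-1)/d}$, and repeat.

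Let $V$ be the range of the $q\times s$ matrix
$$C=\begin{pmatrix}I_s\\K^T\end{pmatrix},$$
whose rows we denote by $c_1^T,\dots,c_q^T$. In the notation of \eqref{lin}, we take $A_j=\sum_kO_{kj}\phi_k'$, where $O$ is orthogonal and its first $s$ columns span $V$.

(i) For Lebesgue measure, $\I=\diag(\nu_j^{-2})$ and $\sigma^2=\I^2$, so $J_\mu=I$. Write $\I=\diag(\Delta_1,\Delta_2)$, with blocks of sizes $s$ and $d$. In the present coordinates $H_0=C(C^T\I C)^{-1}C^T$. Since $\Delta_1^{-1}K\Delta_2\to0$,
$$H_0\I=C(\Delta_1+K\Delta_2K^T)^{-1}(\Delta_1,\ K\Delta_2)\to C\,(I_s,\ 0).$$
Hence $H_0\sigma^2H_0\to CC^T$, whose nonzero eigenvalues are the $\omega_i$. This proves (i) and the upper bound in (iii). Theorem \ref{th2} gives the upper bound in (ii).

(ii) Take admissible measures $\mu_n$ and feasible matrices $H_n$ such that $\tr(H_n\sigma_n^2H_n)\to r<\infty$ along a subsequence. We must prove that $r\geq q-d\,\Omega^{-1/d}$.

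Let $y_{n1},\dots,y_{nq}$ be orthonormal eigenvectors of $H_n$, with eigenvalues $\lambda_{ni}$. Put $p_{ni}=\I_nH_ny_{ni}=\lambda_{ni}\I_ny_{ni}$. Then
$$\sum_i|p_{ni}|^2\leq\sum_i\lambda_{ni}^2\,\sigma_n(y_{ni})^2=\tr(H_n\sigma_n^2H_n).$$
Along a further subsequence, $y_{ni}\to y_i$ and $p_{ni}\to p_i$. The $y_i$ form an orthonormal basis, and $\sum_i|p_i|^2\leq r$. The products $\lambda_{ni}\sigma_n(y_{ni})$ are bounded, so Lemma \ref{lem} gives
\begin{equation}\label{tri}
p_i\in{\rm span}(e_1,\dots,e_{j(y_i)}).
\end{equation}
The constraint $H_n\I_nC=C$ gives $C^Tp_i=C^Ty_i=:z_i$.

For $\delta>0$ put
$$\Gamma_k=\sum_{j\leq k}c_jc_j^T,\qquad\Psi_k=(\Gamma_k+\delta I_s)^{-1},\qquad\Psi_{q+1}=0.$$
Note that $\Psi_k\succeq\Psi_{k+1}$. If $C_k$ consists of the first $k$ rows of $C$, then $C_k\Psi_kC_k^T\preceq I_k$. By \eqref{tri}, therefore, $|p_i|^2\geq z_i^T\Psi_{j(y_i)}z_i$.

The vectors $y_i$ with $j(y_i)>k$ are orthogonal to $e_1,\dots,e_k$. The span of the remaining $y_i$ thus contains $e_1,\dots,e_k$. It follows that $\sum_{i:\,j(y_i)\leq k}z_iz_i^T\succeq\Gamma_k$. Summing by parts twice, we get
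\begin{align*}
r&\geq\sum_iz_i^T\Psi_{j(y_i)}z_i=\sum_{k=1}^q\tr\Big[(\Psi_k-\Psi_{k+1})\sum_{i:\,j(y_i)\leq k}z_iz_i^T\Big]\\
&\geq\sum_{k=1}^q\tr[(\Psi_k-\Psi_{k+1})\Gamma_k]=\sum_{k=1}^qc_k^T\Psi_kc_k.
\end{align*}
Let $\delta\to0$. Each of the first $s$ terms tends to $1$. For $k=s+j$ we have $\Gamma_k=I_s+K_jK_j^T$. By \eqref{gmd}, the $k$-th term tends to
$$c_k^T\Gamma_k^{-1}c_k=1-\frac{\det\Gamma_{k-1}}{\det\Gamma_k}=1-\Omega^{-1/d}.$$
This proves (ii).

(iii) Repeat the argument with $H_n$ equal to the oracle matrix for $\mu_n$. Its range is $V$, so we may take $y_1,\dots,y_s$ to be a basis of $V$. Every nonzero $y\in V$ has $j(y)\leq s$. By \eqref{tri}, $|p_i|=|C^Tp_i|=|C^Ty_i|$ for $i\leq s$. Hence $r\geq\tr(C^TC)=\sum_i\omega_i$.
\end{proof}

\begin{remark}
Take $s=1$ and $\omega_1$ large. We obtain systems with one nonzero parameter in which all admissible measures and all penalties give risk at least $q-\delta$. With Lebesgue measure and no penalty the risk is already $q$. If instead the $\omega_i$ are fixed and $q\to\infty$, the limit in (ii) tends to $s+\log\Omega$. So the last bound in \eqref{main} is the best one that does not involve $q$.
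\end{remark}

\subsection{Systems with piecewise constant drift}

The frequencies in Theorem \ref{th4} grow geometrically. A logarithmic loss is already unavoidable on a uniform grid, and no choice of the inactive regressors removes it.

\begin{theorem}\label{th5}
There is an absolute constant $c>0$ with the following property.

(i) For each $n\geq1$ there is a function $A_1$ of unit norm, constant on $3^n$ equal subintervals of $[0,1]$, such that every system \eqref{lin} with first regressor $A_1$ and true support $\{1\}$ has $\inf_\mu R_\mu\geq cn$.

(ii) Suppose that the regressors in \eqref{lin} span the functions that are constant on $q$ equal subintervals. Then $\inf_\mu R_\mu\leq s\left(2+\frac2\pi\log(2q)\right)$ for every support of size $s\geq1$.

Hence, for $s=1$ and $q=3^n$, the supremum of $\inf_\mu R_\mu$ over the systems in (ii) has order $\log q$.
\end{theorem}

\begin{proof}
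(ii) Let $\mu=\sum_{j=1}^q\delta_{j/q}$, and use the basis of normalized indicators. Then $\I=q^{-1}U^TU$ and $\sigma^2=\I^2$, where $U$ is the lower triangular matrix of ones. The operator norms of $U$ and $U^{-1}$ are at most $q$ and $2$. So $J_\mu=I$ and $\kappa\leq4q^2$, and Theorem \ref{th3} applies.

(i) We truncate a classical doubling measure, of the type considered by \citet{Kahane69}. Start with unit mass on $[0,1]$. For $n$ generations, divide the mass of each triadic cell among its three children in the proportions $\frac14,\frac12,\frac14$. In later generations divide it equally. Let $f$ be the distribution function, and write $f(I)$ for the mass of an interval $I$. Then $\|f\|_{\mathbb H}^2=(9/8)^n$. We take $A_1=f'/\|f\|_{\mathbb H}$. Below, $C_0,C_1,\dots$ are absolute constants.

\emph{Step 1: regularity of $f$.} Let $\alpha=\log2/\log3$, so that $\alpha>\frac12$. We claim that for some $C_0\geq1$ and all intervals $I'\subset I$,
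\begin{equation}\label{doub}
f(I')\leq C_0\,(|I'|/|I|)^\alpha f(I).
\end{equation}
By induction, adjacent cells of the same generation have masses within a factor $2$. Choose $k$ with $2\cdot3^{-k}\leq|I|<6\cdot3^{-k}$. Then $I$ contains a cell of generation $k$ and meets at most seven of them. Each of these has mass at most $2^6f(I)$.

If $|I'|>3^{-k}$, then $|I'|/|I|>1/6$ and \eqref{doub} is clear. Otherwise $3^{-k'-1}<|I'|\leq3^{-k'}$ for some $k'\geq k$, and two cells of generation $k'$ cover $I'$. A child has at most half the mass of its parent, so $f(I')\leq2^72^{k-k'}f(I)$. Since $2^{k-k'}\leq(18|I'|/|I|)^\alpha$, the claim follows.

\emph{Step 2: a spectral lower bound.} By \eqref{param}, $R_\mu$ is continuous in $(\I,\sigma^2)$. Adding a small multiple of Lebesgue measure, we may therefore assume that $\mu$ has full support. Define an operator $\mathsf M$ on $\mathbb H$ by $(\mathsf Mg,\psi)_{\mathbb H}=\int g\psi\,\de\mu$. It is compact, positive and injective. Let $\varrho_i>0$ be its eigenvalues, and let $f_i$ be the coordinates of $f$ in an orthonormal eigenbasis. Put
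$$e(\lambda)=\sum_i\frac{\varrho_if_i^2}{\varrho_i+\lambda},\qquad\lambda>0.$$

The map $y\mapsto g_y$ is an isometry into $\mathbb H$, and $\sigma(y)=\|\mathsf Mg_y\|_{\mathbb H}$. Through this map, regard the optimal $H$ in \eqref{R} as a self-adjoint operator of finite rank on $\mathbb H$. Then $H\mathsf Mf=f$, and $R_\mu=\sum_{i,j}H_{ij}^2\varrho_j^2$ in the eigenbasis. For a finitely supported sequence $(a_i)$,
$$\sum_ia_if_i=\sum_{i,j}H_{ij}\max(\varrho_i,\varrho_j)\cdot a_if_j\min(1,\varrho_j/\varrho_i).$$
By symmetry, $\sum_{i,j} H_{ij}^2\max(\varrho_i,\varrho_j)^2\leq2R_\mu$. Also $\min(1,x)^2\leq2x/(1+x)$ for $x>0$. The Cauchy--Schwarz inequality gives $(\sum_i a_if_i)^2\leq4R_\mu\sum_i a_i^2e(\varrho_i)$. Taking truncations of $a_i=f_i/e(\varrho_i)$, we obtain
\begin{equation}\label{spec}
4R_\mu\geq\sum_i\frac{f_i^2}{e(\varrho_i)}.
\end{equation}

\emph{Step 3: a growth bound that is uniform in $\mu$.} We show that for an absolute constant $\gamma<1$,
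\begin{equation}\label{growth}
-\lambda e'(\lambda)\leq\gamma\,(1+e(\lambda)),\qquad\lambda>0.
\end{equation}
Let $g=(\mathsf M+\lambda)^{-1}\mathsf Mf$ and $u=f-g$. Then
$$\lambda g=\mathsf Mu,\qquad(g,u)_{\mathbb H}=-\lambda e'(\lambda),\qquad\|g\|_{\mathbb H}^2=e(\lambda)+\lambda e'(\lambda).$$
We construct $\psi\in\mathbb H$ with $u\psi\geq u^2$ everywhere. Put $\psi=0$ where $u=0$.

Let $I=(a,b)$ be a component of $\{u\neq0\}$ with $u(a)=u(b)=0$. The functions $f$ and $g$ have the same chord $\chi$ over $I$. On $I$ put
$$\psi(t)=\sgn(u(t))\left\{C_0f(I)\left(\frac{\min(t-a,b-t)}{|I|}\right)^\alpha+|g(t)-\chi(t)|\right\}.$$
By \eqref{doub}, the first term in braces is at least $|f(t)-\chi(t)|$. So $|\psi|\geq|u|$ on $I$. Since $\alpha>\frac12$ and $f(I)=g(b)-g(a)$,
$$\int_I(\psi')^2\leq C_1\frac{f(I)^2}{|I|}+2\int_I(g')^2\leq(C_1+2)\int_I(g')^2.$$
As $u(0)=0$, the only other possible component has the form $(a,1]$, with $u(a)=0$. There we put
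$$\psi(t)=\sgn(u(t))\left\{C_0(t-a)^\alpha+|g(t)-g(a)|\right\}.$$
Again $|\psi|\geq|u|$, and $\int_a^1(\psi')^2\leq C_2+2\int_a^1(g')^2$.

These pieces are orthogonal elements of $\mathbb H$. Hence $\psi\in\mathbb H$ and $\|\psi\|_{\mathbb H}^2\leq C_3^2(1+\|g\|_{\mathbb H}^2)$. Positivity of $\mu$ now gives
$$(g,u)_{\mathbb H}=\frac1\lambda\int u^2\de\mu\leq\frac1\lambda\int u\psi\,\de\mu=(g,\psi)_{\mathbb H}\leq C_3\left(1+\|g\|_{\mathbb H}^2\right).$$
This is \eqref{growth} with $\gamma=C_3/(1+C_3)$.

\emph{Step 4: conclusion.} The function $e$ decreases from $\|f\|_{\mathbb H}^2$ to $0$. By \eqref{growth}, $\lambda^\gamma(1+e(\lambda))$ is nondecreasing. So for all $\lambda,\varrho>0$,
$$\frac1{1+e(\lambda)}\leq\frac{\max\{1,(\lambda/\varrho)^\gamma\}}{1+e(\varrho)}.$$
It follows that
\begin{align*}
\log\left(1+\|f\|_{\mathbb H}^2\right)&=\int_0^\infty\frac{-e'(\lambda)}{1+e(\lambda)}\de\lambda=\sum_if_i^2\int_0^\infty\frac{\varrho_i}{(\varrho_i+\lambda)^2}\frac{\de\lambda}{1+e(\lambda)}\\
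&\leq\int_0^\infty\frac{\max(1,x^\gamma)}{(1+x)^2}\de x\ \sum_i\frac{f_i^2}{1+e(\varrho_i)}.
\end{align*}
The last integral is finite because $\gamma<1$. By \eqref{spec}, $n\log(9/8)\leq C_4R_\mu$.
\end{proof}

\begin{remark}
Theorems \ref{th4} and \ref{th5} are limits of the method \eqref{est}, not of the statistical experiment. Both proofs use the positivity of $\mu$, so they do not cover the signed weights of \citet{DPZ16}. The loss can also be avoided by replacing the distance with a quadratic form that has the correct covariance, as in the least squares approximation of \citet{WL07}.
\end{remark}

\end{document}
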